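# The Computational Limits of Projection-free Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Frank-Wolfe attains regret $O(T^{3/4})$ at the price of one linear optimization per round. Recent lower bounds show that this is optimal for learners that see the domain only through an oracle. They leave open whether a learner that knows its domain can always do better.

We prove that it cannot, assuming the randomized Strong Exponential Time Hypothesis. We construct explicit polytopes on which every algorithm with regret $R$ needs the time of $(T/R)^4$ linear optimizations, up to a factor $T^{o(1)}$. This matches known algorithms. It holds for linear costs fixed in advance, even if the learner may preprocess the domain and play infeasible points. We also obtain the tight bound $(T/R)^3$ for strongly convex costs, and a tight separation between the running times of projection and linear optimization.

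## 1. Introduction

Projection-free learning rests on an observation about running time: on many convex domains, optimizing a linear function is much faster than projecting. Hazan & Kale (2012) showed that one linear optimization per round suffices for regret $O(T^{3/4})$, where projections give $O(\sqrt T)$. They asked whether this loss is necessary.

Three recent papers show that it is necessary in the oracle model (Aggarwal, 2026; Sinha, 2026; Weibel et al., 2026). A bound on oracle calls, however, does not bound the running time of a learner that knows its domain, as learners in applications do. For example, the hard domain of Aggarwal (2026) is the product of a cube and a simplex, onto which one can project by sorting. It has thus remained possible that every fast program for linear optimization can be turned into an equally fast learner with optimal regret. The following theorem rules this out. In it, the *infeasibility* of a learner is the sum of the distances from its plays to the domain.

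**Theorem 1.1.** *There are a constant $C$ and explicit polytopes $\mathcal K_T$, one for each large power of two $T$, with the following properties. The polytope $\mathcal K_T$ lies in the unit ball and has dimension at most $\tau=T^C$. A randomized algorithm optimizes any linear function over it exactly in time $\tilde O(\tau)$, with failure probability $T^{-\omega(1)}$.*

*Assume the randomized Strong Exponential Time Hypothesis (SETH), and fix $\alpha\in[0,1)$ and $\epsilon>0$. Then no algorithm for $T$ rounds of online learning over $\mathcal K_T$, even after $\mathrm{poly}(T)$ preprocessing, has expected regret and expected infeasibility $O(T^\alpha)$ and expected total running time*

$$O\big(\tau\cdot T^{\kappa(1-\alpha)-\epsilon}\big),$$

*where $\kappa$ depends on the costs as follows:*

| | $\kappa$ | Best regret in time $\tilde O(\tau)$ per round |
|---|---|---|
| *Linear costs* | $4$ | $T^{3/4\pm o(1)}$ |
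| *Strongly convex quadratic costs* | $3$ | $T^{2/3\pm o(1)}$ |

We point out three features of this result.

**Arbitrary learners.** The learner may be designed for this one polytope and may use the code of the linear optimizer in any way. Its preprocessing may last far longer than the game itself. It may also leave the domain by an amount comparable to its regret, so the hardness does not come from a demand for exact feasibility.

**Tightness.** For Lipschitz convex costs and $R\ge\sqrt T$, regret $O(R)$ is attainable with $O((T/R)^4)$ linear optimizations (see Aggarwal, 2026). For our quadratic costs, one can recompute the leader every $R$ rounds, to within distance $R/T$, by the Frank-Wolfe method. This gives regret $\tilde O(R)$ with $O((T/R)^3)$ linear optimizations. Thus both exponents are exact.

**Projections are more expensive.** The Frank-Wolfe method finds a projection to within distance $\xi$ using $O(\xi^{-2})$ linear optimizations. No algorithm improves this exponent in general.

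**Corollary 1.2.** *Assume randomized SETH, and let $\xi=T^{-1/2}$ and $\epsilon>0$. Even after $\mathrm{poly}(T)$ preprocessing, no algorithm computes projections onto $\mathcal K_T$ with expected error $\xi$ in expected time $O(\tau\,\xi^{-2+\epsilon})$.*

### 1.1. The Hard Domains

We divide the exhaustive search for a satisfying assignment of a formula into $Q$ stages, each taking time $\tilde O(\tau)$. The outcome of the first $i$ stages is recorded in a short *label* $h_i$, which can be checked much faster than it can be computed. Encoding the labels with an error-correcting code gives a chain of points $\mathbf v_1,\dots,\mathbf v_Q$.

Linear optimization over this chain costs only one stage. List decoding recovers the last label with which the objective is noticeably correlated. The objective barely distinguishes the later points, so it suffices to compute the first of them.

Learning costs almost all the stages. The adversary moves along the chain, rewarding only the points ahead of it. The end of the chain is rewarded in every round, so a learner with low regret must almost always be ahead. Decoding its plays then yields labels that it has not been shown. A fast learner would therefore speed up exhaustive search.

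Finally, we place the chains of all formulas in one polytope, which defeats preprocessing.

### 1.2. Discussion of Main Result

Theorem 1.1 is conditional, and it is a worst-case statement. Its polytopes are built for the proof, and the constant $C$ is large. It does not preclude faster learners on particular domains, such as matrices of bounded trace norm. It shows that such learners must use some property of the domain beyond fast linear optimization.

The construction also has an unconditional consequence. With random labels, it gives an $\Omega(T^{3/4})$ oracle lower bound for randomized learners against linear costs, even with parallel queries and infeasible plays (Theorem 4.2). This settles the dimension-free rate for smooth costs, which Aggarwal (2026) left between $T^{2/3}$ and $T^{3/4}$.

### 1.3. Related Work

The closest results are the three oracle bounds. Weibel et al. (2026) prove $\Omega(T^{3/4}m^{-1/4})$ for $m$ calls per round. Sinha (2026) treats deterministic learners and linear costs, and already uses changing costs to keep one comparator ahead of the learner's points. Aggarwal (2026) treats randomized, exactly feasible learners with non-smooth costs. Our chain shares their geometric principle. What is new is an explicit domain whose oracle is a fast program, and on which the bound applies to every algorithm.

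Kalai & Vempala (2005) and Hazan & Minasyan (2020) improve on $T^{3/4}$ for linear and smooth costs, at the price of factors polynomial in the dimension. Our results show that these factors cannot be removed. Garber & Kretzu (2021) attain $O(T^{2/3})$ for strongly convex costs. Combettes & Pokutta (2021) compare the known algorithms for projection and linear optimization on specific sets.

We borrow several tools. The polynomials in our labels come from the Merlin-Arthur protocol of Williams (2016). Chains of checkable labels are used in hardness proofs for PPAD (Bitansky et al., 2015), and Choudhuri et al. (2019) build one by counting satisfying assignments. Ordering nearly tied candidates by small offsets is a standard device in oracle lower bounds (Nemirovski, 1994).

## 2. Preliminaries

**Online learning.** In round $t$ the learner outputs a point $\mathbf p_t$ and then receives a vector $\mathbf c_t$ with $\|\mathbf c_t\|\le1$. The cost is $f_t(\mathbf p)=\mathbf c_t\cdot\mathbf p$ in the linear case and $f_t(\mathbf p)=\|\mathbf p-\mathbf c_t\|^2$ in the quadratic case. For a domain $\mathcal K$, let

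$$\mathrm{Regret}=\sum_{t=1}^Tf_t(\mathbf p_t)-\min_{\mathbf p\in\mathcal K}\sum_{t=1}^Tf_t(\mathbf p),\qquad \mathrm{Dist}=\sum_{t=1}^T\mathrm{dist}(\mathbf p_t,\mathcal K).$$

The learner's guarantees must hold for every fixed cost sequence, in expectation over its own randomness.

**Computation.** Algorithms run on a randomized word RAM, and vector entries are binary fractions of $O(T)$ bits. Preprocessing receives only $T$. Logarithms are in base two, and $\tilde O$ hides powers of $\log T$.

Randomized SETH states that for every $\gamma>0$ there is a $k$ such that $k$-SAT on $N$ variables has no bounded-error algorithm running in time $O(2^{(1-\gamma)N})$. By the sparsification lemma (Impagliazzo et al., 2001), it implies the following statement, which is all that we use: *for no $\gamma>0$ does a bounded-error algorithm decide satisfiability of CNF formulas with $N$ variables and at most $N^2$ clauses in time $O(2^{(1-\gamma)N})$.*

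**A polyhedral ball.** In any dimension $d$, let $\mathbb B$ be the convex hull of all vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$, where $s\le d$ ranges over the powers of four. It lies in the unit ball, and its support function is

$$\|\mathbf c\|_{\mathbb B}=\max_{s}\ s^{-1/2}\cdot(\text{sum of the } s \text{ largest } |c_j|)\ \le\ \|\mathbf c\|.$$

Linear optimization over $\mathbb B$ amounts to sorting. Deleting coordinates does not increase $\|\cdot\|_{\mathbb B}$. For each such $s$, the set $\mathbb B$ contains every vector with at most $s$ nonzero entries of magnitude at most $s^{-1/2}$.

**Codes.** Let $q$ be a power of four. View $h\in\{0,1\}^k$ as the coefficients of a polynomial of degree less than $k$ over $\mathbb F_q$. Let $\mathbf u(h)\in\mathbb R^{q^2}$ equal $q^{-1/2}$ on the graph of this polynomial and zero elsewhere. These are unit vectors, and $\mathbf u(h)\cdot\mathbf u(h')\le k/q$ for $h\ne h'$.

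We use the following theorem of Guruswami & Sudan (1999). Given $s_2$ distinct points of $\mathbb F_q^2$ and an integer $s_1>\sqrt{ks_2}$, one can list, in time polynomial in $q$, all polynomials of degree at most $k$ whose graphs contain at least $s_1$ of the points.

**Lemma 2.1.** *Let $\delta\le1/2$ be a power of two, and let $q\ge128k/\delta^6$. Given $\mathbf c\in\mathbb R^{q^2}$, one can compute in polynomial time a list of at most $32/\delta^4$ strings that includes every $h$ with $|\mathbf c\cdot\mathbf u(h)|>\delta\|\mathbf c\|_{\mathbb B}$.*

*Proof.* Let $s_1=q\delta^2/4$ and $s_2=4q/\delta^2$. Both are powers of four in $[1,q^2]$, and $s_1^2\ge2ks_2$. Let $S$ consist of the $s_2$ coordinates of $\mathbf c$ of largest magnitude. We list the strings whose graphs meet $S$ in at least $s_1$ points.

Entries outside $S$ have magnitude at most $\|\mathbf c\|_{\mathbb B}/\sqrt{s_2}$. So an unlisted string satisfies

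$$|\mathbf c\cdot\mathbf u(h)|\le q^{-1/2}\big(\sqrt{s_1}+q/\sqrt{s_2}\big)\|\mathbf c\|_{\mathbb B}=\delta\|\mathbf c\|_{\mathbb B}.$$

Suppose $L$ strings are listed, and choose $s_1$ points of $S$ on each graph. Two graphs share at most $k$ points. Cauchy-Schwarz, applied to the number of times each point is chosen, gives $(Ls_1)^2/s_2\le Ls_1+L^2k$. Hence $L\le2s_2/s_1=32/\delta^4$. $\square$

## 3. Construction and Analysis

Call $(n,Q)$ *admissible* if both are powers of four, $n\le T^2$, and $4n\le Q\le n^2$. We build one polytope for each admissible pair and then take their product. The integer $C\ge12$ is fixed below, and $\tau=T^C$.

### 3.1. Labels

Fix an admissible pair. Let $\nu=\log(Q\tau)$ and $E=\tau/Q$, so that $2^\nu=Q^2E$ and $E\ge T^8\ge Q^2$. A *formula* $\phi$ is a CNF with $\nu$ variables and $\nu^3$ clauses, encoded by the $2\nu^4$ bits that record which literals occur in which clauses. We write an assignment as $(i,j,e)\in[Q]\times[Q]\times[E]$, identifying each index with a bit string.

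Let $\mathbb F$ be the smallest prime field with more than $E$ elements. A sieve finds it in time $\tilde O(E)$. Reading a literal as $z_r$ or $1-z_r$, define

$$\hat\phi(z)=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l\text{ of the clause}}(1-l(z))\Big).$$

This polynomial has degree at most $2\nu^4$ and agrees with $\phi$ on Boolean inputs. Let $\psi(X)$ be the tuple of $\log Q$ polynomials over $\mathbb F$, of degree less than $Q$, that maps each $j\in[Q]$ to its bit string. For $i\in[Q]$ let

$$P_i(X)=\sum_{e\in[E]}\hat\phi(i,\psi(X),e).$$

Its degree is at most $\Delta=2\nu^4Q$, and $\Delta\le|\mathbb F|/2$ for large $T$. Since $|\mathbb F|>E$, the formula is satisfiable if and only if $P_i(j)\neq0$ for some $i,j\in[Q]$.

For $0\le i\le Q$, the *label* $h_i$ consists of $\phi$ followed by the coefficients of $P_1,\dots,P_i$. We pad all labels with zeros to a common length $k=\tilde O(Q^2)$. Thus $h_i$ determines all earlier labels, and $h_Q$ reveals whether $\phi$ is satisfiable.

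**Lemma 3.1.** *(a) Given $i<Q$ and $h_i$, one can compute $h_{i+1}$ in time $\tilde O(\tau)$.*

*(b) Given $\phi$, one can compute a random fingerprint in time $\tilde O(\tau)$, with which any claim "$h=h_i$" can be checked in time $\tilde O(Q^2)$. True claims are always accepted. A false claim chosen independently of the fingerprint is accepted with probability at most $2^{-\nu^2}$.*

*Proof.* One evaluation of one $P_i$ takes time $\tilde O(Q^2+E)=\tilde O(E)$. For (a), evaluate $P_{i+1}$ at $\Delta+1=\tilde O(Q)$ points and interpolate.

For (b), the fingerprint consists of $\nu^2$ independent uniform points of $\mathbb F$ and the values of $P_1,\dots,P_Q$ at them. Accept $h$ if it has the format of an $i$-th label, begins with $\phi$, and its polynomials take the recorded values. A wrong polynomial of degree at most $\Delta$ agrees with the right one at a random point with probability at most $1/2$. $\square$

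### 3.2. Domain

Let $\delta=1/(4Q^2)$, and let $q$ be the least power of four with $q\ge128k/\delta^6$. Consider a space of $2Q$ blocks, each a copy of $\mathbb R^{q^2}$, with two blocks for each index $i\in[Q]$. Given $\phi$, let $\mathbf a_i$ and $\mathbf b_i$ be the codeword $\mathbf u(h_i)$ placed in the first and the second block of index $i$, respectively. These $2Q$ vectors are orthonormal. Define

$$\mathbf v_i=\mathbf a_i+\frac1n\sum_{j\le i}\mathbf b_j,\qquad \rho_i=4\delta(Q-i),\qquad \mathcal L_\phi=\mathrm{conv}\bigcup_{i=1}^Q(\mathbf v_i+\rho_i\mathbb B).$$

Note that $\rho_i\le1/Q$. Both terms of $\mathbf v_i$ lie in $\mathbb B$, since the second has at most $Qq$ nonzero entries, of magnitude $1/(n\sqrt q)\le1/\sqrt{Qq}$. Hence $\mathcal L_\phi\subseteq3\mathbb B$.

Write $\mathbf u_\phi=\mathbf u(h_0)$ for the codeword of the formula itself, and join all the chains:

$$\mathcal P_{n,Q}=\mathrm{conv}\Big(\big(\tfrac12\mathbb B\times3\mathbb B\big)\ \cup\ \bigcup_\phi\big(\{\mathbf u_\phi\}\times\mathcal L_\phi\big)\Big).$$

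This polytope contains the origin, and its points have norm at most $\sqrt{10}$. There are at most $\log^2T$ admissible pairs. So if $\Lambda$ is the least power of two with $\Lambda\ge4\log T$, then

$$\mathcal K_T=\frac1\Lambda\prod_{(n,Q)\text{ admissible}}\mathcal P_{n,Q}$$

lies in the unit ball.

It remains to fix $C$. Call an operation *light* if it is one of the following: decoding all blocks of a vector, checking the resulting strings against a fingerprint, encoding known labels, or doing the vector arithmetic and sorting needed for one query or one round. Since $q=\tilde O(T^{56})$ for every constant $C$, light operations take time $\tilde O(T^{C_0})$ for an integer $C_0$ independent of $C$. We set $C=\max\{12,C_0+1\}$. Then $T$ light operations take time $\tilde O(\tau)$, and $\mathcal K_T$ has dimension at most $\tau$ for large $T$.

### 3.3. Linear Optimization

For a fixed $\phi$, the *reach* of a vector $\mathbf x$ is the largest $j$ such that

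$$\max\{|\mathbf x\cdot\mathbf a_j|,\ |\mathbf x\cdot\mathbf b_j|\}>\delta\|\mathbf x\|_{\mathbb B},$$

or $0$ if there is no such $j$. To *read* $\mathbf x$, we apply Lemma 2.1 to every block, and check each string obtained from a block of index $j$ against $h_j$. We return the accepted string of largest index, or $h_0$ if there is none. If no check errs, the result is a label $h_r$ with $r\ge\mathrm{reach}(\mathbf x)$.

---
**Algorithm 1** Maximizing $(\mathbf c_0,\mathbf c)$ over $\mathcal P_{n,Q}$

1. Find a maximizer over $\frac12\mathbb B\times3\mathbb B$.
2. Apply Lemma 2.1 to $\mathbf c_0$ with parameter $1/2$.
3. **For** each formula $\phi$ whose label $h_0$ is listed:
   - Compute a fingerprint and read $\mathbf c$, obtaining $h_r$.
   - If $r<Q$, compute $h_{r+1}$.
   - Find a maximizer over $\{\mathbf u_\phi\}\times(\mathbf v_i+\rho_i\mathbb B)$ for each $i\le\min\{r+1,Q\}$.
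4. Return the best point found.
---

**Theorem 3.1.** *Algorithm 1 runs in time $\tilde O(\tau)$ and returns an exact maximizer with probability $1-T^{-\omega(1)}$.*

*Proof.* At most $512$ formulas are listed. Each costs one fingerprint, at most one new label, and light operations. There are $\mathrm{poly}(T)$ checks, so none errs except with probability $\mathrm{poly}(T)2^{-\nu^2}=T^{-\omega(1)}$.

An unlisted formula has $\mathbf c_0\cdot\mathbf u_\phi\le\frac12\|\mathbf c_0\|_{\mathbb B}$ and $\mathcal L_\phi\subseteq3\mathbb B$. None of its points can therefore beat the point of step 1. For a listed formula, Lemma 3.2 below shows that step 3 finds a maximizer over $\{\mathbf u_\phi\}\times\mathcal L_\phi$. $\square$

**Lemma 3.2.** *If $r\ge\mathrm{reach}(\mathbf c)$, then the maximum of $\mathbf c$ over $\mathcal L_\phi$ is attained in $\mathbf v_i+\rho_i\mathbb B$ for some $i\le r+1$.*

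*Proof.* The maximum over $\mathbf v_i+\rho_i\mathbb B$ is $\mathbf c\cdot\mathbf v_i+\rho_i\|\mathbf c\|_{\mathbb B}$. For $i>r+1$, the difference $\mathbf v_i-\mathbf v_{r+1}$ involves only indices above $r$. Therefore

$$\mathbf c\cdot(\mathbf v_i-\mathbf v_{r+1})\le\Big(2+\frac{i-r-1}n\Big)\delta\|\mathbf c\|_{\mathbb B}\le(\rho_{r+1}-\rho_i)\|\mathbf c\|_{\mathbb B}.\qquad\square$$

Running Algorithm 1 on each factor of $\mathcal K_T$ proves the first part of Theorem 1.1.

## 4. Regret Lower Bounds

### 4.1. The Adversary

Fix an admissible pair and a formula $\phi$. Let $M=Q-2n$ and $\theta=n^{-1/2}$. The adversary's position in round $t$ is

$$j_t=n+\lceil tM/T\rceil,$$

so that $j_0=n$ and $j_T=Q-n$. For $\mathbf z=(\mathbf y,\mathbf x)$ in the space of $\mathcal P_{n,Q}$, define

$$\ell_t(\mathbf z)=12(1-\mathbf u_\phi\cdot\mathbf y)+\mathbf g_t\cdot\mathbf x,\qquad \mathbf g_t=\theta\sum_{j_t-n<j\le j_t}(\mathbf a_j-\mathbf b_j).$$

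These functions do not depend on the learner, and $\ell_t$ can be computed from $h_{j_t}$. The comparator is $\mathbf z^*=(\mathbf u_\phi,\mathbf x^*)$, where $\mathbf x^*$ is the average of $\mathbf v_{Q-n+1},\dots,\mathbf v_Q$. It satisfies

$$\|\mathbf x^*\|^2\le1/n+Q/n^2\le2Q/n^2.\tag{1}$$

We say that a play $(\mathbf y,\mathbf x)$ in round $t$ is *ahead* if $\mathrm{reach}(\mathbf x)>j_t$. All our lower bounds come from the next theorem.

**Theorem 4.1.** *Let $\mathbf z_1,\dots,\mathbf z_T$ be arbitrary plays, of which $U$ are not ahead, and let $D_t=\mathrm{dist}(\mathbf z_t,\mathcal P_{n,Q})$. Then*

$$\sum_{t=1}^T\big(\ell_t(\mathbf z_t)-\ell_t(\mathbf z^*)+14D_t\big)\ \ge\ \theta U-\frac{3T}Q.$$

*Proof.* Let $\mathbf w_t=\theta\sum_{j_t<j\le j_t+n}(\mathbf a_j+\mathbf b_j)$. Then $\|\mathbf g_t\|=\sqrt2$ and $\|\mathbf g_t+\mathbf w_t\|=2$. By orthonormality,

$$\mathbf g_t\cdot\mathbf v_i=\begin{cases}0&i\le j_t-n,\\ \theta(j_t-i)/n&j_t-n<i\le j_t,\\ -\theta&i>j_t.\end{cases}$$

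In particular $\ell_t(\mathbf z^*)=-\theta$. We also have $\mathbf w_t\cdot\mathbf v_i=0$ for $i\le j_t$. For $i>j_t$ we have $\mathbf w_t\cdot\mathbf v_i\ge\theta$: if $i\le j_t+n$ then $\mathbf a_i$ contributes $\theta$, and otherwise each of the $n$ vectors $\mathbf b_j$ contributes $\theta/n$.

We claim that every $\mathbf z=(\mathbf y,\mathbf x)\in\mathcal P_{n,Q}$ satisfies

$$\ell_t(\mathbf z)\ge-\theta-2/Q\qquad\text{and}\qquad\ell_t(\mathbf z)+\mathbf w_t\cdot\mathbf x\ge-2/Q.\tag{2}$$

On $\{\mathbf u_\phi\}\times\mathcal L_\phi$ this follows from the values above and $\rho_i\le1/Q$. On the other sets that generate $\mathcal P_{n,Q}$, we have $\mathbf u_\phi\cdot\mathbf y\le1/2$ and $\|\mathbf x\|\le3$, so both left-hand sides are at least $6-6=0$. The claim follows by convexity.

Both left-hand sides of (2) are $13$-Lipschitz. The first inequality therefore gives, in every round,

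$$\ell_t(\mathbf z_t)-\ell_t(\mathbf z^*)+13D_t\ge-2/Q.$$

Now suppose that $\mathbf z_t=(\mathbf y_t,\mathbf x_t)$ is not ahead. Since $\|\mathbf x_t\|_{\mathbb B}\le\|\mathbf x_t\|\le3+D_t$, we get

$$\mathbf w_t\cdot\mathbf x_t\le2n\theta\delta(3+D_t)\le1/Q+D_t.$$

The second inequality of (2) then gives

$$\ell_t(\mathbf z_t)-\ell_t(\mathbf z^*)+14D_t\ge\theta-3/Q.$$

Summing over $t$ completes the proof. $\square$

To simulate the adversary, we need its labels. The next lemma bounds the number of labels that the learner fails to supply.

**Lemma 4.1.** *Let an integer counter $r$ start at $n$ and never decrease. Suppose that after the play of each round $t$, (i) $r>j_t$ if the play is ahead, and (ii) $r$ is then raised to $j_t$ if it is smaller. If $U$ plays are not ahead, then the raises in (ii) sum to at most $1+2QU/T$.*

*Proof.* In round $t$ we already have $r\ge j_{t-1}$. If $M\ge T$, the raise is at most $\lceil M/T\rceil\le2M/T$, and it is zero when the play is ahead.

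If $M<T$, then $j_t$ grows by at most one per round. It takes each value $j\in(n,Q-n]$ for at least $\lfloor T/M\rfloor\ge T/(2M)$ rounds. A raise from such a $j$ to $j+1$ occurs only if no play in those rounds was ahead. This allows at most $2MU/T$ raises besides the one from $n$ to $n+1$. $\square$

### 4.2. Linear and Quadratic Costs

*Proof of the lower bound in Theorem 1.1.* Suppose that a learner with the stated guarantees exists. Put $\beta=1-\alpha$. We may assume $\epsilon\le\beta$, and we set $\gamma=\epsilon/4$. Let $\lambda=0$ for linear costs and $\lambda=1$ for quadratic costs.

*Parameters.* Choose powers of four

$$n=\Theta(T^{2\beta-\gamma}),\qquad Q=\begin{cases}n^2&\text{if }\lambda=0,\\ \Theta(n^{3/2}T^{-\gamma})&\text{if }\lambda=1.\end{cases}$$

Since $\gamma\le\beta/4$, in both cases

$$n/Q=O(T^{-\gamma}),\qquad Q=\Omega(T^{\kappa\beta-3\gamma}).\tag{3}$$

So the pair is admissible for large $T$, and the learner's expected running time is $O(\tau QT^{-\gamma})$.

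*Costs.* Fix a formula $\phi$. For a point $\mathbf p$ in the space of $\mathcal K_T$, let $\mathbf z(\mathbf p)$ be $\Lambda$ times its $(n,Q)$ component. Define $\mathbf p^\circ$ and $\mathbf p^*$ by $\mathbf z(\mathbf p^\circ)=(\mathbf u_\phi,\mathbf 0)$ and $\mathbf z(\mathbf p^*)=\mathbf z^*$, with all other components zero. Then $\mathbf p^*\in\mathcal K_T$. We use the costs

$$f_t(\mathbf p)=\frac{\ell_t(\mathbf z(\mathbf p))}{16\Lambda}+\lambda\|\mathbf p-\mathbf p^\circ\|^2.$$

The first term is affine with gradient of norm at most $1$, and $\|\mathbf p^\circ\|\le1/2$. So, up to an additive constant, $f_t$ is a linear or quadratic cost as defined in Section 2.

Write $\mathbf z_t=\mathbf z(\mathbf p_t)$. Using (1) and $\Lambda\ge16$, we get

$$16\Lambda\cdot\mathrm{Regret}\ \ge\ \sum_{t=1}^T\big(\ell_t(\mathbf z_t)-\ell_t(\mathbf z^*)\big)-\frac{2\lambda QT}{n^2}.$$

Moreover $\sum_tD_t\le\Lambda\cdot\mathrm{Dist}$. Theorem 4.1 and our choice of parameters now give

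$$\frac{\mathbf E[U]}T\ \le\ \sqrt n\Big(\tilde O(T^{-\beta})+\frac3Q+\frac{2\lambda Q}{n^2}\Big)=\tilde O(T^{-\gamma/2}).\tag{4}$$

*Deciding one formula.* We run the preprocessed learner as follows.

---
**Algorithm 2** Deciding $\phi$ with a learner

1. Compute a fingerprint of $\phi$ and the label $h_n$. Set $r=n$.
2. **For** $t=1,\dots,T$:
   - Obtain the play $\mathbf p_t$, and write $\mathbf z(\mathbf p_t)=(\mathbf y_t,\mathbf x_t)$.
   - Read $\mathbf x_t$. If this gives a label of index above $r$, store it and set $r$ to its index.
   - While $r<j_t$, compute $h_{r+1}$ and increase $r$.
   - Give $f_t$ to the learner.
3. Compute the remaining labels, and use $h_Q$ to decide whether $\phi$ is satisfiable.
---

Consider first an ideal run, in which no check errs. Its answer is correct, and the learner faces the fixed sequence $f_1,\dots,f_T$, so (4) holds. The counter $r$ satisfies the conditions of Lemma 4.1. Including steps 1 and 3, the algorithm thus computes at most $2n+1+2QU/T$ labels itself. The fingerprint and all light operations take time $\tilde O(\tau)$. By (3) and (4), the expected running time is

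$$O(\tau QT^{-\gamma})+\tilde O(\tau)\cdot\big(2n+2+2Q\,\mathbf E[U]/T\big)=\tilde O\big(2^\nu T^{-\gamma/2}\big).\tag{5}$$

The strings checked in the ideal run do not depend on the fingerprint, and the real run agrees with the ideal one until the first error. By Lemma 3.1, the two runs differ with probability at most $\mathrm{poly}(T)2^{-\nu^2}$.

*Refuting SETH.* Let the preprocessing take time $O(T^{C'})$, where we may assume $C'\ge C+4$. Given a CNF formula $\Phi$ with $N$ variables and at most $N^2$ clauses, set $T=2^{\lfloor N/(2C')\rfloor}$. Then $\nu\le N/2$ and $\nu=\Omega(N)$, so $N^2\le\nu^3$ for large $N$.

Preprocess once, in time $O(2^{N/2})$. Each assignment to the first $N-\nu$ variables of $\Phi$ leaves a formula on $\nu$ variables, which we pad with tautologies to $\nu^3$ clauses. Run Algorithm 2 on each of these formulas. After each run, restore the learner's memory by undoing its writes, which costs a constant factor in time.

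By (5), the ideal runs take expected total time

$$\tilde O\big(2^NT^{-\gamma/2}\big)=\mathrm{poly}(N)\,2^{(1-\gamma/(4C'))N}.$$

All real runs agree with the ideal ones except with probability $2^N\mathrm{poly}(T)2^{-\nu^2}=o(1)$. Stopping at ten times the bound on the expected time, we decide $\Phi$ with error probability at most $1/10+o(1)$. This contradicts randomized SETH. $\square$

### 4.3. Projections

*Proof of Corollary 1.2.* For linear costs, lazy Online Gradient Descent plays the projection of $-\eta\sum_{s<t}\mathbf c_s$ onto $\mathcal K_T$. With $\eta=\Theta(T^{-1/2})$ its regret is $O(\sqrt T)$ (Zinkevich, 2003). The points to be projected do not depend on earlier plays. Using projections with expected error $\xi=T^{-1/2}$ therefore gives expected regret and infeasibility $O(\sqrt T)$.

If each projection took expected time $O(\tau\xi^{-2+\epsilon})$, where we may assume $\epsilon\le1$, the expected total time would be $O(\tau T^{2-\epsilon/2})$. This contradicts Theorem 1.1 with $\alpha=1/2$. $\square$

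### 4.4. Oracle Algorithms

When the learner sees the domain only through an oracle, no hypothesis is needed.

**Theorem 4.2.** *Consider a randomized learner that accesses its domain only through a linear optimization oracle, in at most $J\ge1$ batches of at most $W$ simultaneous queries. There are a polytope of radius $O(1)$ and dimension $\mathrm{poly}(J,\log(TW))$, an exact oracle for it, and a fixed sequence of $O(1)$-Lipschitz linear costs such that*

$$\mathbf E[\mathrm{Regret}+14\,\mathrm{Dist}]=\Omega(T/J^{1/4}).$$

*Proof.* Let $n\ge16$ be the least power of four with $n^2\ge4J$. Set $Q=n^2$, $\delta=1/(4Q^2)$ and

$$\sigma=\lceil\log(256\,\delta^{-4}Q(T+JW))\rceil.$$

Draw a uniform string of length $k=Q\sigma$, and let $h_i$ be its first $i\sigma$ bits, padded with zeros. Build a chain $\mathcal L$ from these labels as in Section 3.2. The domain is $\{\mathbf u(h_0)\}\times\mathcal L$, and the costs are the $\ell_t$ without their constant term. The oracle answers from the optimal set $\mathbf v_i+\rho_i\mathbb B$ of least index, breaking ties within $\mathbb B$ by a fixed rule. The proofs of Lemma 3.2 and Theorem 4.1 do not use the content of the labels, so both apply to this domain.

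Consider a modified game with a counter $r$, initially $n$. When a batch is submitted, $r$ increases by one (up to $Q$), and the queries are answered using only indices $i\le r$. After the play of round $t$, the counter is raised to $j_t$ if it is smaller.

In this game, each query or play is a function of the learner's coins and the label $h_r$ current when it is chosen. Every later label contains $\sigma$ fresh random bits. By Lemma 2.1, the reach of the vector exceeds $r$ with probability at most $64\delta^{-4}Q2^{-\sigma}$. There are at most $T+JW$ such vectors, so with probability at least $3/4$ this never happens.

On that event, the modified game coincides with the real one by Lemma 3.2, and Lemma 4.1 applies. The counter ends at $Q-n$ or more, so

$$n+J+1+2QU/T\ \ge\ Q-n.$$

Since $J\le Q/4$ and $2n+1\le Q/4$, this gives $U\ge T/4$. By Theorem 4.1,

$$\mathbf E[\mathrm{Regret}+14\,\mathrm{Dist}]\ \ge\ \frac{3\theta T}{16}-\frac{3T}Q\ \ge\ \frac{\theta T}8,$$

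where $\theta=\Omega(J^{-1/4})$. Some fixed choice of the string attains this bound. $\square$

## 5. Conclusions and Open Problems

Under randomized SETH, the exponent $3/4$ of Online Frank-Wolfe cannot be improved on general domains by any algorithm of comparable running time. The same holds for the full tradeoff between time and regret, for strongly convex costs, and for projection by the Frank-Wolfe method.

Our linear optimizer uses randomness to check labels, and we do not know whether SETH gives the same separation with a deterministic one. The main remaining question is whether such a separation holds on a domain that arises in applications, for instance a linear image of the flow polytope.
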